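# Sparsity- and Rank-Adaptive Regret for Composite Losses in the Stochastically Extended Adversarial Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online composite optimization in the Stochastically Extended Adversarial (SEA) model. Existing regret bounds charge for noise and drift in every coordinate, even when the regularizer makes the comparator sparse or low-rank. We show that this charge is avoidable. For $\lambda$-strongly convex functions, we obtain regret $\mathcal O(\frac{s\nu^2}{\lambda}\log(d\hat V))$ against every comparator of sparsity or rank $s$, without knowing $s$. Here $\nu^2$ and $\hat V$ are the maximal and cumulative noise and drift, measured per coordinate for vectors and spectrally for matrices. The bound is tight, and it improves the Euclidean bound by a factor of up to $d/s$, apart from a logarithm. The algorithm solves one convex program per round, which answers a question of Gaillard and Wintenberger (2018). We also give structure-adaptive bounds for general convex and exp-concave functions, and a *universal* strategy that needs neither $s$, $\lambda$ nor $\nu$.

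## 1 Introduction

In online composite optimization, a learner repeatedly picks $x_t$ from a convex set $\mathcal X$ in dimension $d$ and pays $f_t(x_t)+r(x_t)$. The regularizer $r$ is fixed and convex, typically an $\ell_1$-norm or a trace norm. In the SEA model [Sachs et al., 2022], the environment chooses a distribution $\mathcal D_t$, possibly from the history, and draws $f_t\sim\mathcal D_t$ with mean $F_t$. The difficulty of an environment is described by

$$\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_{f_t}\|\nabla f_t(x)-\nabla F_t(x)\|_2^2,\quad \Sigma_t^2=\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|_2^2,\quad V=\mathbb E\sum_{t=1}^T(\sigma_t^2+\Sigma_t^2),\tag{1}$$

with $\Sigma_1=0$. We bound the expectation of

$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big[f_t(x_t)+r(x_t)-f_t(u)-r(u)\big]$$

for every non-random $u\in\mathcal X$. This is the quantity controlled by earlier SEA analyses when convexity is imposed on $F_t$.

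Wang et al. [2024] introduced composite SEA. For general convex, $\lambda$-strongly convex and $\alpha$-exp-concave functions, they proved the bounds

$$\mathcal O(\sqrt V),\qquad \mathcal O\Big(\frac{\sigma_{\max}^2+\Sigma_{\max}^2}{\lambda}\log V\Big),\qquad \mathcal O\Big(\frac d\alpha\log V\Big).$$

All three depend on the ambient dimension, since noise of size $\nu$ in each coordinate gives $\sigma_t^2=d\nu^2$. Yet the purpose of $r$ is to make the best decision low-dimensional. We therefore ask *whether the regret can scale with the sparsity or rank of the comparator, for an arbitrary regularizer, domain and SEA environment.*

We show that it can. Our main algorithm thresholds the singular values of its recent average decision. It takes Euclidean steps in the directions that survive and matrix exponential steps in the others. The comparator need not minimize any $F_t$, so the surviving directions may be wrong. We prove that strong convexity pays for every such error. Our contributions are as follows.

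- For strongly convex functions, we prove a rank-adaptive bound with a single logarithm (Theorem 2, the main result) and a matching lower bound (Theorem 3).
- The same template gives structure-adaptive bounds for general convex and exp-concave functions (Theorems 1 and 4). These two results adapt known potentials, and the second takes exponential time.
- We give a universal strategy for general convex and strongly convex functions (Theorems 5 and 6). For vectors, it pays only for the noise and drift on the support of the comparator.
- We deduce $\mathcal O(s\log(dT))$ regret for adversarial sparse learning, and $\mathcal O(sm\log(mT))$ regret for $m\times m$ matrix completion with adversarially changing labels.

## 2 Related work

**Composite optimization and the SEA model.** Duchi et al. [2010] developed composite mirror descent, and Scroccaro et al. [2023] its optimistic version OptCMD, which Wang et al. [2024] analyze. For $r=0$, Chen et al. [2024] sharpened the strongly convex logarithm to $\log(V/(\sigma_{\max}^2+\Sigma_{\max}^2))$. Zhao et al. [2026] adapt to the norm of the comparator for general convex losses.

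**Sparse and low-rank comparators.** For i.i.d. losses with a structured minimizer, multi-stage methods attain rates proportional to $s$ [Agarwal et al., 2012, Juditsky et al., 2023]. For adversarial regression, sparse priors give such rates at exponential cost [Gerchinovitz, 2013].

The closest work is by Gaillard and Wintenberger [2018]. They consider adversarial strongly convex losses on the $\ell_1$-ball with $\|\nabla f_t\|_\infty\le G$. Their efficient algorithm has regret

$$\tilde{\mathcal O}\big(\min\{G\sqrt T,\ \sqrt{s/\lambda}\,G^{3/2}T^{1/4},\ \sqrt{sd}\,G^2/\lambda\}\big).$$

They leave open whether $\tilde{\mathcal O}(s)$ can be attained efficiently. We know of no earlier solution, and of no low-rank analogue beyond the i.i.d. case.

**Universal online learning.** Following MetaGrad [van Erven and Koolen, 2016], universal gradient-variation bounds were obtained by Yan et al. [2024], Zhao et al. [2025] and Yu and Zhao [2026]. Yang et al. [2026] achieve universality with one learner on a lifted domain. The strongly convex bounds in these works do not improve for sparse comparators.

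**Borrowed techniques.** Restarting from a truncated average appears in the multi-stage methods above and in Gaillard and Wintenberger [2018]. Cutkosky and Orabona [2018] charge the distance between the comparator and a running average to strong convexity. Our subspace split is that of Negahban et al. [2012].

The matrix potential follows Steinhardt and Liang [2014] and Foster et al. [2018]. Absorbing constraints and regularizers into the optimism follows Cutkosky [2019] and Zhang and Cutkosky [2022]. The movement penalty is that of Yu and Zhao [2026].

## 3 Preliminaries

### 3.1 Assumptions

Decisions are $d_1\times d_2$ matrices, and $N=d_1+d_2$. We write $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and trace norms. Vectors in $\mathbb R^d$, together with their gradients, can be embedded in three ways.

| Embedding | Rank | Operator norm | Trace norm |
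|---|---|---|---|
| diagonal | number of nonzeros | $\ell_\infty$ | $\ell_1$ |
| block diagonal, one column per group | number of nonzero groups | largest group norm | group-Lasso norm |
| single column | at most 1 | $\ell_2$ | $\ell_2$ |

Let $\mathcal M(x)=\begin{pmatrix}0&x\\x^\top&0\end{pmatrix}$. The spectral versions of (1) are

$$\hat\sigma_t^2=\sup_x\big\|\mathbb E_{f_t}\mathcal M(\nabla f_t(x)-\nabla F_t(x))^2\big\|_{\rm op},\qquad \hat\Sigma_t^2=\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|_{\rm op}^2,$$

with $\hat\Sigma_1=0$ and $\hat V=\mathbb E\sum_t(\hat\sigma_t^2+\hat\Sigma_t^2)$. They never exceed the quantities in (1), and they equal them for a single column. For the diagonal embedding, $\hat\sigma_t^2$ is the largest variance of one coordinate.

**Assumption 1.** *$\mathcal X$ is compact and convex, and $\|x\|_{\rm op}\le R$ on $\mathcal X$.*

**Assumption 2.** *On $\mathcal X$, $\|\nabla f_t\|_{\rm op}\le G$ and $\mathbb E_{f_t}\nabla f_t=\nabla F_t$.*

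**Assumption 3.** *$r$ is finite, convex and lower semicontinuous on $\mathcal X$. We set $r=+\infty$ elsewhere.*

**Assumption 4.** *Each $F_t$ is $H$-smooth on $\mathcal X$ with respect to $\|\cdot\|_2$.*

**Assumption 5.** *Each $F_t$ is convex on $\mathcal X$.*

**Assumption 6.** *Each $F_t$ is $\lambda$-strongly convex on $\mathcal X$ with respect to $\|\cdot\|_2$.*

**Assumption 7.** *Almost surely $\hat\sigma_t^2+\hat\Sigma_t^2\le\nu^2$ for all $t$, where $0<\nu\le3G$.*

The choice $\nu=3G$ is always valid. Throughout, $s=\operatorname{rank}(u)$. In formal statements and proofs, $\mathcal O(\cdot)$ hides only numerical constants.

### 3.2 Optimistic composite updates from potentials

Let $g_t=\nabla f_t(x_t)$, $g_0=0$ and $\delta_t=g_t-g_{t-1}$. A *potential* is a differentiable convex function $\Phi_t$, determined before round $t$, whose conjugate $\Phi_t^*$ is finite near $\mathcal X$. Superlinear growth of $\Phi_t$ guarantees this finiteness.

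> **Algorithm 1.** Input: an interval $I$ of rounds, an anchor $\bar x$, a weight $L\ge0$, and a rule for forming potentials.
>
> For each $t\in I$, reading $x_{t-1}$ as $\bar x$ in the first round:
> 1. Submit
> $$x_t\in\arg\min_{x\in\mathcal X}\Big\{\langle g_{t-1},x\rangle+r(x)+\tfrac L2\|x-x_{t-1}\|_2^2+\Phi_t^*(x)\Big\}.\tag{2}$$
> 2. Take a multiplier $m_t$ with $x_t=\nabla\Phi_t(-m_t)$ and $m_t-g_{t-1}-L(x_t-x_{t-1})\in\partial r(x_t)$.
> 3. Observe $g_t$. Set $\ell_t=m_t+\delta_t$ and $\Theta_t=-\sum_{t'\in I,\,t'\le t}\ell_{t'}$.

The multiplier exists by the optimality condition of (2) and the subdifferential sum rule. As usual, we assume that the convex program (2) is solved exactly.

We use two building blocks. For an orthogonal projector $P$ on the space of matrices, let

$$\Phi_t^{P}(\theta)=\langle P\bar x,\Theta_{t-1}+\theta\rangle+\frac1{2L}\|P(\Theta_{t-1}+\theta)\|_2^2.\tag{3}$$

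For an orthogonal projector $Q$ and an integer $n\ge|I|$, let

$$\Psi_t^{Q}(\theta)=\frac{GR}{Nn}\sum_{j=0}^{\lceil\log_2n\rceil}2^{-j-1}\operatorname{tr}\exp\Big(\rho_j\mathcal M(Q(\Theta_{t-1}+\theta))-\rho_j^2W_{t-1}\Big),\tag{4}$$

where $\rho_j=2^{-j}/(8G)$ and $W_t=\sum_{t'\in I,\,t'\le t}\mathcal M(Q\delta_{t'})^2$. Each block is convex and grows superlinearly on the range of its projector. Blocks on complementary subspaces therefore add up to a potential.

## 4 Structure-adaptive bounds for composite SEA

This section assumes that the function type is known. Proofs are in Appendix A.

### 4.1 General convex case

We run Algorithm 1 with

$$I=[T],\quad \bar x=0,\quad L=H,\quad \Phi_t=\Psi_t^{\rm Id},\quad n=T.\tag{5}$$

**Theorem 1.** *Let $\Lambda=\ln(2NT)$. Under Assumptions 1–5, configuration (5) gives, for every $u\in\mathcal X$,*

$$\mathbb E[\mathrm{Regret}_T(u)]=\mathcal O\Big(\|u\|_*\sqrt{\hat V\Lambda}+(G\|u\|_*+H\|u\|_2^2)\Lambda+GR\Big).$$

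**Remark.** Since $\|u\|_*\le\sqrt s\|u\|_2$, the quantity $V$ is replaced by $s\hat V\Lambda$. When noise and drift are spread evenly over $d$ coordinates, $\hat V=V/d$.

### 4.2 Strongly convex case

Let $n_1$ be the least positive integer with $\lambda n_1\ge16H$ and $\nu^2n_1\ge G^2\ln(2Nn_1)$. Divide time into consecutive epochs $I_k$ of length $n_k$, the last one cut off at $T$. Set

$$n_k=2^{k-1}n_1,\quad \Lambda_k=\ln(2Nn_k),\quad \tau_k=10^4\,\frac\nu\lambda\sqrt{\frac{\Lambda_k}{n_k}},\quad L_1=2H,\quad L_k=\frac{\lambda n_k}8\ \ (k\ge2).\tag{6}$$

> **Algorithm 2.** For $k=1,2,\dots$:
> 1. Let $\bar x_k$ be the average decision in $I_{k-1}$, with $\bar x_1=0$.
> 2. Select the singular values of $\bar x_k$ that exceed $\tau_k$. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of their left and right singular vectors.
> 3. Put $Q_kx=\Pi x\Pi'$ and $P_k=\mathrm{Id}-Q_k$.
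> 4. Run Algorithm 1 on $I_k$ with anchor $\bar x_k$, weight $L_k$, $n=n_k$ and potential $\Phi_t^{P_k}+\Psi_t^{Q_k}$. For $k=1$, we have $P_1=0$ and omit the first block.

**Theorem 2.** *Under Assumptions 1–4, 6 and 7, Algorithm 2 gives, for every $T$ and every $u\in\mathcal X$,*

$$\mathbb E[\mathrm{Regret}_T(u)]=\mathcal O\left(\frac{s\nu^2}{\lambda}\Big[\ln\Big(1+\frac{\hat V}{\nu^2}\Big)+\Lambda_1\Big]+(G\|u\|_*+H\|u\|_2^2)\Lambda_1+GR\right).$$

*Here $\Lambda_1=\mathcal O(\ln(N(e+H/\lambda+G^2/\nu^2)))$ depends on neither $T$ nor $\hat V$.*

**Remark.** For a single column, $s\le1$ and $\hat V=V$. Taking $\nu^2=\sigma_{\max}^2+\Sigma_{\max}^2$ recovers Theorem 3 of Wang et al. [2024], with the sharper logarithm of Chen et al. [2024], up to additive terms independent of $T$ and $V$. For the diagonal embedding with evenly spread noise and drift, the leading coefficient falls from $d\nu^2/\lambda$ to $s\nu^2/\lambda$. Unlike OptCMD, Algorithm 2 takes $\nu$ as an input. Section 5 removes this requirement.

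**Remark.** A sharper analysis of OptCMD cannot give this result. Take $r=\frac\nu4\|x\|_1$ and $f_t=\frac\lambda2\|x\|_2^2-\nu\langle\varepsilon_t,x\rangle$ on $[-\frac\nu{2\lambda},\frac\nu{2\lambda}]^d$, with independent uniform signs $\varepsilon_{t,j}$. The minimizer of $F_t+r$ is $0$.

Run OptCMD with configuration (8) of Wang et al. [2024], whose step size is $\eta_t\sim2/(\lambda t)$. With probability at least $1/2$, its auxiliary iterate satisfies $\varepsilon_{t,j}\hat x_{t,j}\ge0$. Its two soft-thresholding steps then give $|x_{t+1,j}|\ge\eta_{t+1}\nu/4$. The expected regret against $0$ is thus at least $\sum_{t\ge2}d\nu^2\eta_t/32$, which grows like $(d\nu^2/\lambda)\ln T$. Theorem 2 gives $\mathcal O(\nu^2/\lambda)$.

**Theorem 3.** *There are numerical constants $c,C>0$ with the following property. Let $1\le s\le d$, $T\ge C\ln(2d)$, $\mathcal X=[-\frac\nu{2\lambda},\frac\nu{2\lambda}]^d$ and $r=\mu\|x\|_1$ with $0\le\mu\le\nu$. For every algorithm, there are an i.i.d. environment and an $s$-sparse $u\in\mathcal X$ such that*

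$$\mathbb E[\mathrm{Regret}_T(u)]\ge c\,\frac{s\nu^2}{\lambda}\ln\frac{dT}s.$$

*In the diagonal embedding, the environment satisfies Assumptions 1–7 with $G=3\nu$ and $H=\lambda$.*

**Remark.** On this class, Theorem 2 gives $\mathcal O((s\nu^2/\lambda)\ln(dT))$, additive terms included. The two bounds match up to a constant whenever $s\le\sqrt{dT}$.

### 4.3 Exp-concave case

Here decisions are vectors with $\|x\|_2\le D/2$. Each $f_t$ is $\alpha$-exp-concave with $\|\nabla f_t\|_2\le G_2$, and $\beta=\frac12\min\{\alpha,1/(4G_2D)\}$.

Draw a size uniformly from $\{0,\dots,d\}$, a uniform support of that size, and uniform entries in $[-D,D]$ on the support. Let $\pi$ be the resulting law conditioned on $\|y\|_2\le D$. We run Algorithm 1 with $I=[T]$, $\bar x=0$, $L=H+G_2/D$, $\eta=\beta/12$ and

$$\Phi_t(\theta)=\frac1\eta\ln\int\exp\Big(\eta\langle\Theta_{t-1}+\theta,y\rangle-\eta^2\sum_{t'<t}\langle\delta_{t'},x_{t'}-y\rangle^2\Big)d\pi(y).\tag{7}$$

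This is a potential because $\mathcal X$ lies in the interior of the support of $\pi$.

**Theorem 4.** *In this setting and under Assumptions 1–4, configuration (7) gives, for every $u\in\mathcal X$ with $s$ nonzero entries,*

$$\mathbb E[\mathrm{Regret}_T(u)]=\mathcal O\left(\frac{s+1}\beta\ln\Big(d\Big(e+\frac{V+H/\beta}{G_2^2}\Big)\Big)+HD^2\right).$$

**Remark.** The factor $d$ in Theorem 5 of Wang et al. [2024] becomes $s+1$. However, evaluating (7) requires a sum over all supports.

## 5 The universal strategy

We now dispense with $\lambda$ and $\nu$. The usual meta-algorithm over guesses of $\lambda$ pays a squared Euclidean gradient bound divided by $\lambda$, which would bring back the dimension. We instead learn the curvature separately in orthogonal directions, using a scalar potential that has almost no regret against zero.

**Scalar potential.** Fix $0<\epsilon\le GR$. Let $\pi_0$ be the uniform measure of total mass $\epsilon$ on pairs $(\eta,v)\in[0,\frac1{8GR}]\times[-\frac1{8G},\frac1{8G}]$. Define $\varphi_t(\theta)$ as the unique solution $y$ of

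$$y=\int(e^{v\theta-\eta y}-1)\,d\pi_{t-1}.\tag{8}$$

Let $m_t,x_t,\delta_t$ denote the relevant scalar coordinates. The measure is updated by

$$d\pi_t=\exp\Big(-vm_t-\eta\varphi_t(-m_t)+\delta_t(\eta x_t-v)-\delta_t^2(\eta x_t-v)^2\Big)d\pi_{t-1}.\tag{9}$$

This combines MetaGrad's surrogate, in the lifted variables of Yang et al. [2026], with a fixed-weight baseline in the style of Even-Dar et al. [2008]. The log-density of $\pi_t$ is a quadratic in two variables, so it takes constant memory.

**Vectors.** Run Algorithm 1 on $[T]$ with $\bar x=0$ and $L=H+G/R$. The potential is the sum of one scalar potential per coordinate, each with $\epsilon=GR/d$.

Let $J$ be the support of $u$, and let $V_J$ be the quantity $V$ computed from the gradient coordinates in $J$. Let $\nu_j^2>0$ bound $\sigma_t^2+\Sigma_t^2$ computed from coordinate $j$ alone. Put $\Gamma=(s+1)(GR+HR^2)$.

**Theorem 5.** *Let $\Lambda=\ln(d(e+HR/G+V_J/G^2))$. Under Assumptions 1–4 in the diagonal embedding, this strategy gives, for every $u\in\mathcal X$,*

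$$\mathbb E[\mathrm{Regret}_T(u)]=\begin{cases}\mathcal O\big(\|u\|_2\sqrt{V_J\Lambda}+\Gamma\Lambda\big)&\text{under Assumption 5},\\[2pt] \mathcal O\big(\frac\Lambda\lambda\sum_{j\in J}\nu_j^2+\Gamma\Lambda\big)&\text{under Assumption 6}.\end{cases}$$

**Matrices.** Keep the same $I$, $\bar x$ and $L$, but restart the potential on epochs of lengths $n_k=2^{k-1}$. Define $\bar x_k$ as in Algorithm 2. Let $(a_i,b_i)$, for $i\le\min\{d_1,d_2\}$, be its singular vectors in decreasing order of singular value.

Assign a scalar potential with $\epsilon=GR/N$ to each coordinate $a_i^\top xb_i$. Add $\Psi_t^Q$ with $n=n_k$, where $Qx=x-\sum_i(a_i^\top xb_i)a_ib_i^\top$ is the off-diagonal part in this basis.

**Theorem 6.** *Let $\Lambda=\ln(2NT)$. Under Assumptions 1–4 and 7, this strategy gives, for every $u\in\mathcal X$,*

$$\mathbb E[\mathrm{Regret}_T(u)]=\begin{cases}\mathcal O\big(\|u\|_*\sqrt{\hat V}\,\Lambda+\Gamma\Lambda^2\big)&\text{under Assumption 5},\\[2pt] \mathcal O\big((s\nu^2/\lambda+\Gamma)\Lambda^2\big)&\text{under Assumption 6}.\end{cases}$$

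**Remark.** The only numerical inputs of both strategies are $G$, $R$ and $H$. Each round uses one gradient and one proximal step on $r$. Theorem 5 also attains the lower bound of Theorem 3 when $s\le\sqrt{dT}$.

## 6 Implications

**Adversarial losses without smoothness.** Smoothness enters our proofs only through decomposition (11) below. Without it, Theorem 2 holds with $H=0$ and $\hat\Sigma_t$ replaced by $2G$. Theorem 5 holds with the same replacement in each coordinate.

If $0\in\mathcal X$, strong convexity gives $\lambda\|u\|_2^2\le2G\|u\|_*$, and hence $\|u\|_*\le2sG/\lambda$. On the unit $\ell_1$-ball this also gives $R=1\le2G/\lambda$. Substituting these facts yields the following.

**Corollary 1.** *Let $0\in\mathcal X$, and let $f_1,\dots,f_T$ be arbitrary $\lambda$-strongly convex functions with subgradients of operator norm at most $G$. Algorithm 2 with $H=0$ and $\nu=2G$ satisfies, for all $u\in\mathcal X$,*

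$$\mathrm{Regret}_T(u)=\mathcal O\Big(\frac{sG^2}\lambda\ln(NT)+GR\Big).$$

*On the unit $\ell_1$-ball, the strategy of Theorem 5 attains $\mathcal O((s+1)G^2\ln(2dT)/\lambda)$ without knowing $\lambda$.*

This replaces the factor $\sqrt{sd}$ of Gaillard and Wintenberger [2018] by $s$.

**Matrix completion with changing labels.** Let $\mathcal X=[-1,1]^{m\times m}$. In each round, the environment fixes a label distribution on $[-1,1]$ for every entry. A uniform entry $(i,j)$ and its label $y$ are then drawn, and $f_t(x)=\frac12(x_{ij}-y)^2$.

Here $\lambda=H=m^{-2}$, $G=2$, $R=m$, $\hat\sigma_t^2\le4/m$ and $\hat\Sigma_t^2\le4/m^2$. Also $\|u\|_2\le m$ and $\|u\|_*\le m\sqrt s$. We apply Theorem 2 with $\nu^2=8/m$.

**Corollary 2.** *For every regularizer satisfying Assumption 3 and every $u\in\mathcal X$ of rank $s\ge1$, Algorithm 2 has expected regret $\mathcal O(sm\ln(2mT))$.*

The Euclidean bound for this problem is of order $m^2\ln T$. The order $sm$ is the one known from i.i.d. matrix completion [Koltchinskii et al., 2011].

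## 7 Conclusion and future work

In composite SEA, the sparsity or rank of the comparator can replace the ambient dimension. For strongly convex functions, the optimal rate is attained by convex programming.

Two questions remain. Our universal strategy does not cover exp-concave functions, and we do not know whether all three structure-adaptive bounds can hold for one algorithm. We also do not know whether the second logarithm in Theorem 6 is necessary.

## A Theoretical analysis

### A.1 Proof of Theorem 1

We first set up notation for all the proofs. For a deterministic interval $I$ with first round $t_0$, let

$$\tilde R_I=\sum_{t\in I}\big[\langle g_t,x_t-u\rangle+r(x_t)-r(u)\big],\qquad S_I=\sum_{t\in I,\,t>t_0}\|x_t-x_{t-1}\|_2^2.$$

We drop the subscript when $I=[T]$. Since $x_t$ is determined before $f_t$ is drawn,

$$\mathbb E[\mathrm{Regret}_T(u)]\le\mathbb E\Big[\tilde R-\frac\lambda2\sum_{t=1}^T\|x_t-u\|_2^2\Big],\tag{10}$$

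where $\lambda=0$ in the general convex case.

Let $\xi_t=g_t-\nabla F_t(x_t)$. For $t>t_0$, write $\delta_t=e_t+h_t$ with

$$e_t=\xi_t-\xi_{t-1}+\zeta_t,\quad \zeta_t=\nabla F_t(x_{t-1})-\nabla F_{t-1}(x_{t-1}),\quad h_t=\nabla F_t(x_t)-\nabla F_t(x_{t-1}).\tag{11}$$

In the first round, set $e_{t_0}=\delta_{t_0}$ and $h_{t_0}=\zeta_{t_0}=0$. Then $\|\zeta_t\|_{\rm op}\le\hat\Sigma_t$ and $\sum_{t\in I}\|h_t\|_2^2\le H^2S_I$. Without smoothness, we instead merge $h_t$ into $\zeta_t$, which then has operator norm at most $2G$.

Finally, let $\|e\|_I=\|\sum_{t\in I}\mathcal M(e_t)^2\|_{\rm op}^{1/2}$. This is a norm on sequences, being the operator norm of the stacked matrices $\mathcal M(e_t)$.

**Lemma 1.** *Algorithm 1 satisfies*

$$\tilde R_I\le\sum_{t\in I}\langle\ell_t,x_t-u\rangle+\frac L2\|u-\bar x\|_2^2-\frac L2S_I.$$

**Lemma 2.** *For $y_t=\nabla\Phi_t^P(-m_t)$,*

$$\sum_{t\in I}\langle\ell_t,y_t-Pu\rangle\le\frac L2\|u-\bar x\|_2^2+\frac1{2L}\sum_{t\in I}\|P\delta_t\|_2^2.$$

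*Suppose that $\|Qx\|_{\rm op}\le2\|x\|_{\rm op}$ for all $x$, and let $\Lambda=\ln(2Nn)$. For $y_t=\nabla\Psi_t^Q(-m_t)$,*

$$\sum_{t\in I}\langle\ell_t,y_t-Qu\rangle\le\frac{GR}n+\|Qu\|_*\big(9\|Qe\|_I\sqrt\Lambda+64G\Lambda\big)+9H\|u\|_2\sqrt{\Lambda S_I}.$$

**Lemma 3.** *Let $\mathbb E_I$ denote expectation given the history before $I$. Then*

$$\mathbb E_I\|e\|_I^2\le12\,\mathbb E_I\sum_{t\in I}(\hat\sigma_t^2+\hat\Sigma_t^2)+24G^2\ln(2N).$$

To prove Theorem 1, combine Lemma 1 with the second part of Lemma 2. The movement terms satisfy $9H\|u\|_2\sqrt{\Lambda S}-HS/2\le41H\|u\|_2^2\Lambda$. Now apply (10), Jensen's inequality and Lemma 3. ∎

### A.2 Proof of Theorem 2

Let $\Delta_k=\|u-\bar x_k\|_2$. Jensen's inequality gives $\sum_{t\in I_{k-1}}\|x_t-u\|_2^2\ge n_k\Delta_k^2/2$. Therefore (10) implies

$$\mathbb E[\mathrm{Regret}_T(u)]\le\mathbb E\tilde R_{I_1}+\sum_{k\ge2}\mathbb E\Big[\tilde R_{I_k}-\frac{\lambda n_k}4\Delta_k^2\Big],\tag{12}$$

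where the sum covers the epochs that start by round $T$.

Let $\kappa_k$ be the number of singular values of $\bar x_k$ above $\tau_k$. Let $\omega_1,\dots,\omega_s$ be the nonzero singular values of $u$. The next lemma bounds both kinds of thresholding error by $\Delta_k^2$.

**Lemma 4.** *We have*

$$\kappa_k\le s+\frac{\Delta_k^2}{\tau_k^2},\qquad \|Q_ku\|_*\le\sum_{i:\,\omega_i\le2\tau_k}\omega_i+\frac{2\Delta_k^2}{\tau_k}.$$

**Regret in one epoch.** Put $Y_k=\|e\|_{I_k}+G\sqrt{\Lambda_k}$. The choice of $n_1$ gives $G^2\Lambda_k\le\nu^2n_k$ and $L_k\ge2^kH$ for all $k$. By Lemma 3,

$$\mathbb E_{I_k}Y_k^2\le81\nu^2n_k,\qquad \mathbb EY_k^2\le81v_k,\quad\text{where }v_k=\min\{\nu^2n_k,\ \hat V+G^2\Lambda_k\}.\tag{13}$$

Since $(\Pi e\Pi')(\Pi e\Pi')^\top\preceq\Pi ee^\top\Pi$, and likewise for the transpose, $\|Q_ke\|_{I_k}\le\|e\|_{I_k}$. The orthogonal decomposition $P_ke=(\mathrm{Id}-\Pi)e+\Pi e(\mathrm{Id}-\Pi')$ gives $\sum_t\|P_ke_t\|_2^2\le2\kappa_kY_k^2$. Hence, for $k\ge2$,

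$$\frac1{2L_k}\sum_{t\in I_k}\|P_k\delta_t\|_2^2\le\frac{16\kappa_kY_k^2}{\lambda n_k}+\frac{L_k}4S_{I_k}.$$

For every $k$, the AM–GM inequality gives

$$9H\|u\|_2\sqrt{\Lambda_kS_{I_k}}\le\frac{L_k}4S_{I_k}+81\cdot2^{-k}H\|u\|_2^2\Lambda_k.$$

On combining Lemmas 1 and 2, the movement terms cancel. For $k\ge2$ we obtain

$$\tilde R_{I_k}\le\frac{\lambda n_k}8\Delta_k^2+\frac{16\kappa_kY_k^2}{\lambda n_k}+64\|Q_ku\|_*Y_k\sqrt{\Lambda_k}+\frac{GR}{n_k}+81\cdot2^{-k}H\|u\|_2^2\Lambda_k.\tag{14}$$

For $k=1$, the same bound holds with the first two terms replaced by $H\|u\|_2^2$. Over all epochs, the last two terms sum to $\mathcal O(GR+H\|u\|_2^2\Lambda_1)$.

**The first epoch.** Minimality of $n_1$ gives $n_1\le1+16H/\lambda+G^2\Lambda_1/\nu^2$, which implies the stated estimate of $\Lambda_1$. By (13), the remaining cost of this epoch is

$$\mathcal O\big(\|u\|_*\nu\sqrt{n_1\Lambda_1}\big)=\mathcal O\Big(G\|u\|_*\Lambda_1+H\|u\|_2^2+\frac{s\nu^2\Lambda_1}\lambda\Big).$$

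Here we used $\nu\le3G$, $\|u\|_*\le\sqrt s\|u\|_2$ and AM–GM.

**Cancelling the thresholding errors.** Insert Lemma 4 into (14). The quantity $\Delta_k$ is determined before $I_k$. By (6) and (13), the terms containing it have conditional expectation at most

$$\lambda n_k\Delta_k^2\Big(\frac18+\frac{1296}{10^8\Lambda_k}+\frac{1152}{10^4}\Big)\le\frac{\lambda n_k}4\Delta_k^2.$$

They are therefore cancelled in (12). Up to a numerical factor, what remains is one sum for each singular value $\omega=\omega_i$:

$$\sum_{k\ge2}\Big[\frac{v_k}{\lambda n_k}+\mathbf 1\{\omega\le2\tau_k\}\,\omega\sqrt{v_k\Lambda_k}\Big].\tag{15}$$

**Summing over epochs.** Let $K$ be the least index with $\nu^2n_K\ge\hat V$. Then $K=\mathcal O(\Lambda_K)$ and $\Lambda_K=\mathcal O(\Lambda_1+\ln(1+\hat V/\nu^2))$.

For $k\le K$, the first terms of (15) sum to at most $K\nu^2/\lambda$. The second terms are at most $\omega\nu\sqrt{n_k\Lambda_k}$, which grows geometrically in $k$. Their sum is thus controlled by the last $k\le K$ with $\omega\le2\tau_k$, and equals

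$$\mathcal O\big(\tau_k\nu\sqrt{n_k\Lambda_k}\big)=\mathcal O(\nu^2\Lambda_K/\lambda).$$

For $k=K+j$, we have $\Lambda_k\le(1+j)\Lambda_K$ and $v_k\le(2+j)\nu^2n_K$. The summand in (15) is then $\mathcal O((2+j)^{3/2}2^{-j/2}\nu^2\Lambda_K/\lambda)$, which is summable in $j$.

Thus (15) is $\mathcal O(\nu^2\Lambda_K/\lambda)$. Adding over the $s$ singular values completes the proof. ∎

### A.3 Proof of Theorem 3

Form $s$ disjoint groups of $m=\lfloor d/s\rfloor$ coordinates, and let $M=\lceil T^{1/4}\rceil$. Independently in each group, choose a uniform coordinate and give it a uniform value in $\{\frac14+\frac i{4M}:i\in[M]\}$. Let $p$ be the resulting $s$-sparse vector, and put $u=\nu p/\lambda$.

Let $\mathbb P_p$ be the product law on $\{\pm1\}^d$ with mean $p$. Draw $\varepsilon_t\sim\mathbb P_p$ independently and set

$$f_t(x)=\tfrac\lambda2\|x\|_2^2-\langle\nu\varepsilon_t+\mu\mathbf 1,x\rangle.$$

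The assumptions hold with the stated constants. Since $u\ge0$ and $\|x\|_1\ge\langle\mathbf 1,x\rangle$, the expected excess loss of $x_t$ is at least $\frac\lambda2\|x_t-u\|_2^2$.

Condition on the learner's random bits, and let $p_t=\lambda x_t/\nu\in[-\frac12,\frac12]^d$. Bounding relative entropy by the $\chi^2$-divergence in each coordinate gives $\mathrm{KL}(\mathbb P_p\|\mathbb P_{p_t})\le\frac43\|p-p_t\|_2^2$. The sequential predictions $\mathbb P_{p_t}$ define a law for $\varepsilon_{1:T}$ that does not depend on $p$. The chain rule therefore bounds the regret below by a mutual information:

$$\mathbb E[\mathrm{Regret}_T(u)]\ge\frac{3\nu^2}{8\lambda}\sum_t\mathbb E\,\mathrm{KL}(\mathbb P_p\|\mathbb P_{p_t})\ge\frac{3\nu^2}{8\lambda}\,\mathsf I(p;\varepsilon_{1:T}).$$

Within one group, estimate the chosen coordinate by the largest empirical mean, and its value by rounding that mean. By Hoeffding's inequality, the error probability is at most $2me^{-T/128}+2e^{-T/(128M^2)}$. For large $C$, this is at most $1/2$, and $M\ge16$.

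Fano's inequality now gives mutual information at least $\frac12\ln(mM)-\ln2\ge\frac14\ln(mM)$ per group. The groups are independent, so $\mathsf I(p;\varepsilon_{1:T})=\Omega(s\ln(dT/s))$. Some fixed $p$ attains at least the average regret. ∎

### A.4 Proof of Theorem 4

The point $x_t$ is the mean of the probability measure proportional to the integrand of (7) at $\theta=-m_t$. Also $|\eta\langle\delta_t,x_t-y\rangle|\le1/2$. The inequality $e^{z-z^2}\le1+z$, valid for $|z|\le1/2$, and the convexity of $\Phi_t$ give

$$\Phi_{t+1}(0)\le\Phi_t(-m_t)-\langle\delta_t,x_t\rangle\le\Phi_t(0)-\langle\ell_t,x_t\rangle.$$

Let $w=\sum_t\|\delta_t\|_2^2$. Consider the cube centered at $u$, within its support, with half-width $\gamma=D/(2\sqrt{d(1+w/G_2^2)})$. Its $\pi$-mass is at least $(d+1)^{-1}(\gamma/(dD))^s$. Restrict the integral in $\Phi_{T+1}(0)$ to this cube and apply Jensen's inequality. This yields

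$$\sum_t\langle\ell_t,x_t-u\rangle\le\eta\sum_t\langle\delta_t,x_t-u\rangle^2+\eta\gamma^2w+\frac{\ln(d+1)+s\ln(dD/\gamma)}\eta.$$

Expanding $\delta_t=g_t-g_{t-1}$ and inserting $x_{t-1}$ shows that

$$\sum_t\langle\delta_t,x_t-u\rangle^2\le6\sum_t\langle g_t,x_t-u\rangle^2+3G_2^2S.$$

For our choice of $\beta$, Lemma 3 of Hazan et al. [2007] states that

$$f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle-\tfrac\beta2\langle g_t,x_t-u\rangle^2.$$

We have $6\eta=\beta/2$, $3\eta G_2^2\le L/4$ and $\eta\gamma^2w\le G_2D\le1/\beta$. By Lemma 1, for some $A=\mathcal O((s+1)/\beta)$,

$$\mathrm{Regret}_T(u)\le A\ln\big(ed(1+w/G_2^2)\big)+HD^2-LS/4.$$

Now $w\le2\sum_t\|e_t\|_2^2+2H^2S$ and $\mathbb E\sum_t\|e_t\|_2^2\le G_2^2+6V$. Split the logarithm using $\ln(1+a+b)\le\ln(1+a)+\ln(1+b)$. The inequality $\ln(1+bS)\le\ln(1+bS_0)+S/S_0$, with $S_0=4A/L$, gives

$$A\ln(1+2H^2S/G_2^2)-LS/4\le A\ln(1+8AH/G_2^2).$$

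Jensen's inequality and $s\le d$ finish the proof. ∎

### A.5 Proof of Theorem 5

**Lemma 5.** *The function $\varphi_t$ is convex, differentiable and superlinear. Suppose that $x_t=\varphi_t'(-m_t)$ and $u$ lie in $[-R,R]$, and that $|\delta_t|\le2G$. Put*

$$w=\sum_t\delta_t^2,\qquad q=\sum_t\delta_t^2(x_t-u)^2,\qquad \Lambda'=\ln\Big(\frac{eGR}\epsilon\Big(1+\frac w{G^2}\Big)\Big).$$

*Then $\sum_t\ell_t(x_t-u)$ is at most each of*

$$\text{(i)}\ \ \epsilon+\mathcal O\big(|u|(\sqrt{w\Lambda'}+G\Lambda')\big),\qquad\text{(ii)}\ \ \mathcal O\big(\sqrt{q\Lambda'}+GR\Lambda'\big).$$

In the next lemma, a subscript $i$ denotes the coordinate $a_i^\top xb_i$, for orthonormal families $(a_i)$ and $(b_i)$ fixed before $I$. We write $q_i=\sum_{t\in I}\delta_{t,i}^2(x_{t,i}-u_i)^2$.

**Lemma 6.** *Let $L=H+G/R$ and $|J|=s$. Suppose that $\mathbb E_{f_t}\xi_{t,i}^2+\zeta_{t,i}^2\le\nu_i^2$ for $i\in J$. There is a random $Z\ge0$ with $\mathbb EZ\le\frac\lambda4\mathbb E\sum_{t\in I}\|x_t-u\|_2^2$ such that, for every numerical constant $c$ and every $\Lambda'\ge1$,*

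$$c\sum_{i\in J}\sqrt{q_i\Lambda'}\le Z+\frac L4S_I+\mathcal O\Big(\Big(\frac1\lambda\sum_{i\in J}\nu_i^2+\Gamma\Big)\Lambda'\Big).$$

By rescaling, assume $G=R=1$. Let $w=\sum_t\sum_{j\in J}\delta_{t,j}^2$ and $E=\sum_t\sum_{j\in J}e_{t,j}^2$, and put $\Lambda'=\ln(ed(1+w))$. Then $\sqrt w\le\sqrt E+H\sqrt S$ and $\mathbb EE\le s+6V_J$. Applying Lemma 1, and Lemma 5(i) to every coordinate, gives

$$\tilde R\le1+\frac L2\|u\|_2^2-\frac L2S+\mathcal O\big(\|u\|_2\sqrt{w\Lambda'}+s\Lambda'\big).\tag{16}$$

Suppose that $\tilde R>0$. Since $L\ge1$ and $\Lambda'=\mathcal O(d\sqrt{1+w})$, inequality (16) implies $S=\mathcal O(d^2(1+w)^{3/4})$. Together with $w\le2E+2H^2S$, this gives $1+w=\mathcal O(1+E+H^8d^8)$. Hence $\Lambda'=\mathcal O(\Lambda_E)$, where $\Lambda_E=\ln(d(e+H+E))$. By Jensen's inequality, $\mathbb E\Lambda_E=\mathcal O(\Lambda)$.

**General convex functions.** In (16), use AM–GM to absorb the term $H\|u\|_2\sqrt{S\Lambda'}$ into $-LS/2$. We obtain

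$$\tilde R\le\mathcal O\big(\|u\|_2\sqrt{E\Lambda_E}+\Gamma\Lambda_E\big),$$

which also holds when $\tilde R\le0$. Take expectations, and apply Cauchy–Schwarz and (10).

**Strongly convex functions.** Use Lemma 5(i) outside $J$, where $u_j=0$, and Lemma 5(ii) on $J$. Lemmas 1 and 6 give

$$\tilde R\le Z+\mathcal O\Big(\Big(\frac1\lambda\sum_{j\in J}\nu_j^2+\Gamma\Big)\Lambda_E\Big),$$

which again holds when $\tilde R\le0$. The negative term in (10) cancels $\mathbb EZ$. ∎

### A.6 Proof of Theorem 6

Fix an epoch $I=I_k$, and write $x_i=a_i^\top xb_i$. We have

$$|x_i|\le\|x\|_{\rm op},\qquad \sum_i|x_i|\le\|x\|_*,\qquad \sum_{t\in I}e_{t,i}^2\le\|e\|_I^2.$$

Consequently, $Q$ increases each of $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ and $\|\cdot\|_I$ by a factor of at most two. Also $\mathbb E_{f_t}\xi_{t,i}^2\le\hat\sigma_t^2$, so Lemma 6 applies with $\nu_i=\nu$.

For $p\in\{0,s\}$, use Lemma 5(ii) for $i\le p$, Lemma 5(i) for $i>p$, and Lemma 2 for the off-diagonal part. All logarithms in these lemmas are $\mathcal O(\Lambda)$. With $B_k=\|Qu\|_*+\sum_{i>p}|u_i|$, we get

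$$\sum_{t\in I}\langle\ell_t,x_t-u\rangle\le\mathcal O\Big(B_k\|e\|_I\sqrt\Lambda+H\|u\|_2\sqrt{\Lambda S_I}+\sum_{i\le p}\sqrt{q_i\Lambda}+\Gamma\Lambda\Big).\tag{17}$$

Here we used $B_k\le3\|u\|_*\le3sR$. The second term, including its constant, is at most $LS_I/4+\mathcal O(\Gamma\Lambda)$. Lemma 1 on $[T]$ supplies $-\frac L2\sum_kS_{I_k}$ at a cost of $\mathcal O(\Gamma)$. There are $\mathcal O(\Lambda)$ epochs.

**General convex functions.** Take $p=0$. Sum (17), and apply Lemma 3, Cauchy–Schwarz over the epochs, and (10).

**Strongly convex functions.** Take $p=s$, and let $c_k$ be the truncation of $\bar x_k$ to its first $s$ singular pairs. By the Eckart–Young theorem, $\|u-c_k\|_2\le2\Delta_k$. The matrix $u-c_k$ has rank at most $2s$. Moreover, $Qc_k=0$ and $(c_k)_i=0$ for $i>s$. Hence

$$B_k\le3\|u-c_k\|_*\le9\sqrt s\,\Delta_k.$$

For $k\ge2$, Lemma 3 bounds the conditional expectation of the first term of (17) by

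$$\mathcal O\big(\Delta_k\nu\sqrt{sn_k\Lambda}+\Gamma\Lambda\big)\le\frac{\lambda n_k}8\Delta_k^2+\mathcal O\big((s\nu^2/\lambda+\Gamma)\Lambda\big).$$

For $k=1$, this term is $\mathcal O(\Gamma\Lambda)$. As in (12), half of the negative term in (10) cancels $\sum_{k\ge2}\lambda n_k\Delta_k^2/8$. Bound the third term of (17) by Lemma 6. The other half of the negative term cancels the resulting variables $Z$. Summing over the epochs proves the claim. ∎

## B Supporting lemmas

### B.1 Proof of Lemma 1

The subgradient inequality for step 2 of Algorithm 1 gives

$$\langle g_t,x_t-u\rangle+r(x_t)-r(u)\le\langle\ell_t,x_t-u\rangle-L\langle x_t-x_{t-1},x_t-u\rangle.$$

The last inner product equals $\frac12(\|x_t-u\|_2^2-\|x_{t-1}-u\|_2^2+\|x_t-x_{t-1}\|_2^2)$. Sum over $I$. ∎

### B.2 Proof of Lemma 2

Number the rounds $1,\dots,n'$, and write $\Theta=\Theta_{n'}$ and $W=W_{n'}$. Suppose that convex functions $\Phi_t$, with $y_t=\nabla\Phi_t(-m_t)$, satisfy

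$$\Phi_{t+1}(0)\le\Phi_t(-m_t)-\langle\delta_t,y_t\rangle+c_t.\tag{18}$$

Convexity gives $\Phi_t(-m_t)\le\Phi_t(0)-\langle m_t,y_t\rangle$. Telescoping, we obtain for every $u'$

$$\sum_t\langle\ell_t,y_t-u'\rangle\le\Phi_1(0)+\langle\Theta,u'\rangle-\Phi_{n'+1}(0)+\sum_tc_t.\tag{19}$$

The quadratic (3) satisfies (18) with $c_t=\|P\delta_t\|_2^2/(2L)$. Taking $u'=Pu$ and maximizing (19) over $\Theta$ proves the first claim.

For (4), the matrix $B=-\rho_j\mathcal M(Q\delta_t)$ has norm at most $1/2$, so $e^{B-B^2}\preceq\mathrm{Id}+B$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric matrices. It gives

$$\operatorname{tr}e^{A+B-B^2}\le\operatorname{tr}e^A+\operatorname{tr}(e^AB).$$

The last trace is the derivative of $\operatorname{tr}\exp$ at $A$ in direction $B$. Thus (18) holds with $c_t=0$. Also $\Psi_1^Q(0)\le GR/n$.

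Take a singular value decomposition $Qu=\sum_i\omega_ia_ib_i^\top$, where $0<\omega_i\le2R$. The vectors $z_i=(a_i,b_i)/\sqrt2$ are orthonormal. For every matrix $y$,

$$\sum_i\|\mathcal M(y)z_i\|_2^2=\frac12\sum_i\big(\|yb_i\|_2^2+\|y^\top a_i\|_2^2\big)\le\|y\|_2^2.\tag{20}$$

Put $\theta_i=a_i^\top(Q\Theta)b_i$ and $w_i=z_i^\top Wz_i\le16G^2n$. Then $\langle\Theta,Qu\rangle=\sum_i\omega_i\theta_i$. Jensen's inequality gives $\operatorname{tr}e^A\ge\sum_ie^{z_i^\top Az_i}$, so

$$\Psi^Q_{n'+1}(0)\ge\sum_i\sum_jp_je^{\rho_j\theta_i-\rho_j^2w_i},\qquad p_j=\frac{GR\,2^{-j-1}}{Nn}.$$

For each $i$, let $\gamma_i=\max\{8G,\sqrt{w_i/\Lambda}\}\le8G\sqrt n$. Keep only the index $j$ with $1/(2\gamma_i)<\rho_j\le1/\gamma_i$. Then $p_j\rho_j\ge R/(64Nn^2)$, and hence $\ln(\omega_i/(p_j\rho_j))\le4\Lambda$. Maximizing over $\theta_i$ gives

$$\omega_i\theta_i-p_je^{\rho_j\theta_i-\rho_j^2w_i}\le\omega_i\Big(\rho_jw_i+\frac{4\Lambda}{\rho_j}\Big)\le\omega_i\big(9\sqrt{w_i\Lambda}+64G\Lambda\big).$$

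Finally, $\sqrt{w_i}\le\|Qe\|_I+(\sum_t\|\mathcal M(Qh_t)z_i\|_2^2)^{1/2}$. By Cauchy–Schwarz and (20),

$$\sum_i\omega_i\sqrt{w_i}\le\|Qu\|_*\|Qe\|_I+H\|u\|_2\sqrt{S_I}.$$

Substituting into (19) with $u'=Qu$ proves the second claim. ∎

### B.3 Proof of Lemma 3

We use the argument of Ahlswede and Winter [2002]. The matrix $X_t=\mathcal M(\xi_t)^2/(4G^2)$ satisfies $0\preceq X_t\preceq\mathrm{Id}$. Hence

$$\mathbb E_{f_t}e^{X_t}\preceq\mathrm{Id}+2\mathbb E_{f_t}X_t\preceq e^{\hat\sigma_t^2/(2G^2)}\mathrm{Id}.$$

By Golden–Thompson, the process $\operatorname{tr}\exp(\sum X_t)\cdot\exp(-\sum\hat\sigma_t^2/(2G^2))$, with partial sums over $I$, is a supermartingale starting at $N$. Taking logarithms and applying Jensen's inequality gives

$$\mathbb E_I\|\xi\|_I^2\le4G^2\ln N+2\,\mathbb E_I\sum_{t\in I}\hat\sigma_t^2.$$

For symmetric matrices, $(A+B+C)^2\preceq3(A^2+B^2+C^2)$. Thus (11) gives $\|e\|_I^2\le4G^2+6\|\xi\|_I^2+3\sum_{t\in I}\hat\Sigma_t^2$, and the claim follows. ∎

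### B.4 Proof of Lemma 4

Drop the index $k$. By the Eckart–Young theorem, $\Delta^2$ is at least the sum of the squared singular values of $\bar x$ after the first $s$. This sum is at least $(\kappa-s)\tau^2$, which proves the first claim.

The second claim uses a Davis–Kahan type argument. Write $u=\sum_i\omega_ia_ib_i^\top$ and $z_i=(a_i,b_i)/\sqrt2$, so that $\mathcal M(u)z_i=\omega_iz_i$. The matrix $\hat\Pi=\operatorname{diag}(\Pi,\Pi')$ is the spectral projector of $\mathcal M(\bar x)$ for $[-\tau,\tau]$. By the triangle inequality and AM–GM,

$$\|Qu\|_*\le\sum_i\omega_i\|\Pi a_i\|_2\|\Pi'b_i\|_2\le\sum_i\omega_i\|\hat\Pi z_i\|_2^2.$$

Each term is at most $\omega_i$. For $\omega_i>2\tau$, we use the identity

$$\hat\Pi\mathcal M(u-\bar x)z_i=(\omega_i\mathrm{Id}-\mathcal M(\bar x))\hat\Pi z_i.$$

It implies $\|\mathcal M(u-\bar x)z_i\|_2\ge\frac{\omega_i}2\|\hat\Pi z_i\|_2$. Therefore $\omega_i\|\hat\Pi z_i\|_2^2\le\frac2\tau\|\mathcal M(u-\bar x)z_i\|_2^2$. By (20), these terms sum to at most $2\Delta^2/\tau$. ∎

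### B.5 Proof of Lemma 5

Rescale so that $G=R=1$ and $\epsilon\le1$.

**Properties of $\varphi_t$.** The right side of (8) is smooth, jointly convex in $(\theta,y)$, and nonincreasing in $y$. Thus $\varphi_t$ is well defined and has a convex epigraph. It is smooth by the implicit function theorem, and $\varphi_t(0)=0$.

For any $K>0$, the pairs with $v\operatorname{sign}\theta\ge1/16$ and $\eta\le1/(32K)$ have positive mass. At $y=K|\theta|$, they make the right side of (8) grow exponentially in $|\theta|$. Hence $\varphi_t(\theta)>K|\theta|$ for large $|\theta|$, which is superlinearity.

**Total mass.** Let $y_t=\varphi_t(-m_t)$ and $d\tilde\pi=e^{-vm_t-\eta y_t}d\pi_{t-1}$, and write $|\cdot|$ for total mass. Equation (8) and its derivative read

$$|\tilde\pi|=|\pi_{t-1}|+y_t,\qquad x_t=\int(v-\eta x_t)\,d\tilde\pi.$$

Since $|\delta_t(\eta x_t-v)|\le1/2$, the inequality $e^{z-z^2}\le1+z$ gives $|\pi_t|\le|\pi_{t-1}|+y_t-\delta_tx_t$. Put $B=\sum_t(y_t-\delta_tx_t)$ and $\Theta=-\sum_t\ell_t$. Unrolling (9), we obtain

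$$\int\exp\Big(v\Theta-\eta B-\sum_t\delta_t^2(\eta x_t-v)^2\Big)d\pi_0\le\epsilon+B.\tag{21}$$

In particular, $B>-\epsilon$. Convexity gives $y_t\le-m_tx_t$, so the regret is at most $u\Theta-B$. We may assume $u\Theta-B>0$, which implies $B_+:=\max\{B,0\}\le|\Theta|$.

**A pointwise bound.** Let $\gamma=1/(32\sqrt{1+w})$. Take a square of half-width $\gamma$ centered at a pair with $\gamma\le\eta\le1/16$ and $|v|\le1/16$. Its $\pi_0$-mass is $\epsilon/(8(1+w))$. The average of the exponent in (21) over this square is at least its central value minus $1$. By Jensen's inequality,

$$v\Theta-\eta B\le\sum_t\delta_t^2(\eta x_t-v)^2+A,\qquad A=\ln\frac{24(1+w)(1+B_+)}\epsilon.\tag{22}$$

Choose $\eta=\gamma$ and $v=\rho\operatorname{sign}\Theta$, where $2\gamma\le\rho\le1/16$. This gives

$$|\Theta|\le B_+/2+3\rho w+A/\rho.\tag{23}$$

With $\rho=1/16$, we deduce $B_+\le w+32A$. Since $32\ln(1+B_+)\le B_+/2+\mathcal O(1)$, it follows that $B_+=\mathcal O(w+\Lambda')$. Hence $A=\mathcal O(\Lambda')$.

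**The two bounds.** Inequality (23), together with $|u|\le1$ and $B>-\epsilon$, gives

$$u\Theta-B\le\epsilon+|u|(3\rho w+A/\rho).$$

The choice $\rho=\frac1{16}\min\{1,\sqrt{\Lambda'/(1+w)}\}$ proves (i).

Taking $v=\eta u$ in (22) gives $u\Theta-B\le\eta q+A/\eta$. The choice $\eta=\frac1{16}\min\{1,\sqrt{\Lambda'/(1+q)}\}$ is at least $\gamma$, because $q\le4w$. It proves (ii). ∎

### B.6 Proof of Lemma 6

Expand $\delta_{t,i}(x_{t,i}-u_i)$ using (11). In the term containing $\xi_{t-1,i}$, write $x_{t,i}-u_i=(x_{t-1,i}-u_i)+(x_{t,i}-x_{t-1,i})$. Minkowski's inequality gives $\sqrt{q_i}\le4GR+\sqrt{q_i'}+\sqrt{q_i''}$, where

$$q_i'=\sum_{t\in I}(6\xi_{t,i}^2+3\zeta_{t,i}^2)(x_{t,i}-u_i)^2,\qquad q_i''=\sum_{t\in I,\,t>t_0}\big(2G|x_{t,i}-x_{t-1,i}|+2R|h_{t,i}|\big)^2.$$

Set $Z=\sum_{i\in J}\lambda q_i'/(24\nu_i^2)$. Conditioning on the history before each draw gives the required bound on $\mathbb EZ$. By AM–GM,

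$$c\sum_{i\in J}\sqrt{q_i'\Lambda'}\le Z+\frac{6c^2\Lambda'}\lambda\sum_{i\in J}\nu_i^2.$$

Moreover, $\sum_iq_i''\le4L^2R^2S_I$. Therefore

$$c\sum_{i\in J}\sqrt{q_i''\Lambda'}\le2cLR\sqrt{sS_I\Lambda'}\le\frac L4S_I+4c^2sLR^2\Lambda'.$$

Since $sGR\le sLR^2\le\Gamma$, adding these estimates proves the lemma. ∎
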